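# A Nearly Query-Optimal Actor–Critic Algorithm for Markov Decision Processes With Smooth, Strongly Convex Action Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many deterministic policies must be examined to solve a discounted Markov decision process with finitely many states and compact convex action sets. A query at a policy returns its costs, its transition probabilities and their action gradients. Computation between queries is not counted. The action values are assumed smooth and strongly convex, with condition number $\kappa$, for every vector in a known convex set that contains the optimal value function. With $H$ the effective horizon, an actor–critic algorithm is shown to need $\min\{\kappa,\sqrt{\kappa H}\}$ queries, times one logarithmic factor, for any number of states. For $H\ge2$, $\kappa\ge17$, high accuracy, and sufficiently large state and action dimensions, no randomized algorithm improves on this by more than a factor of order $\log\log\kappa$. The square-root acceleration of static convex optimization is therefore unattainable at long horizons. If only the optimal action values are known to be smooth and strongly convex, the number of queries can be exponential in the action dimension.**

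***Index Terms*—Acceleration, actor–critic algorithms, compact action sets, Markov decision processes, oracle complexity.**

## I. Introduction

A Markov decision process (MDP) with continuous actions poses two problems at once. Values must be propagated between states, and a function of the action must be minimized at each state. Value iteration handles the first in order $H\log(1/\epsilon)$ sweeps, where $H=1/(1-\alpha)$ and $\alpha$ is the discount factor. For a smooth, strongly convex function with condition number $\kappa$, the second takes order $\sqrt\kappa\log(1/\epsilon)$ gradient evaluations, and this is optimal in high dimension [10], [11]. Actor–critic methods interleave the two tasks in the hope of paying much less than the product.

In [2], Bhatnagar and Kumar propose such a method for finite state and compact action sets. It searches directly over deterministic policies and perturbs the actions of all states together, so that an update involves two policies however many states there are. Their experiments use the same number of updates for buffers of size 50 and 1000. Their analysis is asymptotic and addresses local optimality. This leaves a basic question: how many policies must a search of this kind examine, and does that number grow with the state space or the horizon?

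In [1], conditions on the single-stage problems are shown to rule out suboptimal stationary points of the policy objective. In [8], policy mirror descent with an accelerated inner loop solves regularized finite-action MDPs in order $H\log(1/\epsilon)$ outer iterations. For $\kappa\ge H$ it uses order $\sqrt{\kappa H}\log^2(1/\epsilon)$ gradients of the regularizer. General action spaces are treated in [7]. The lower bounds in [5] and [6] concern particular families of methods, namely first-order variants of value iteration and policy mirror descent. They do not address the condition number.

In this note, we answer the question for smooth, strongly convex action values, under Assumption (B) below. The governing quantity is

$$\rho=\min\{\kappa,\sqrt{\kappa H}\}.$$

Theorem 1 gives an algorithm that needs $\rho$ policy queries, up to one logarithm. The bound does not involve the number of states, and for $H\ge\kappa$ the horizon enters only through the logarithm.

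Our main result, Theorem 2, is a lower bound for all randomized algorithms when $\alpha\ge1/2$ and $\kappa\ge17$. At high accuracy it matches Theorem 1 up to a factor of order $\log\log\kappa$. It holds even when the transition law is known and affine in the action. Its instances have many states and high-dimensional polytopes as action sets. Thus, for $H\ge\kappa$, no use of momentum, higher derivatives or exact policy evaluation lowers the exponent of $\kappa$ below one.

Theorem 3 shows that the prior knowledge in Assumption (B) cannot simply be dropped. If only the optimal action values are known to be well conditioned, an MDP with $2N$ states and $N$-dimensional actions can require $e^{\Omega(N)}$ queries. By contrast, a condition on the optimal action values suffices for the finite-horizon landscape result in [1]. The related lower bound for linear optimal action values in [17] uses exponentially many states.

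Several ingredients come from earlier work. The inner recursion is an accelerated method [11], [16], with errors treated as in [3]. The balance between inner and outer loops that yields $\sqrt{\kappa H}$ is that of [8]. For affine transitions, our long-horizon update can be viewed as a Bregman gradient step [9] on occupation measures, in the spirit of [12]. Acceleration is known to fail for general Bregman methods [4], but that result uses an adversarial kernel and does not give a bound for MDPs. Our first lower bound uses chains of coordinates with flat regions, as in [18], and couples them through a hidden path of states. The second hides a direction by concentration of measure, as in [15].

Section II describes the model and the algorithm. Section III proves the upper bound, and Section IV proves the two lower bounds. Section V concludes.

## II. Framework and Algorithm

Let $S=\{1,\ldots,s\}$ be the state space. In state $i$, an action $a$ is chosen from a known compact convex set $A(i)\subset\mathbb R^N$ of diameter at most $D$. The expected cost is $k(i,a)\ge0$, and the next state is $j$ with probability $p(i,j,a)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the sup norm. Inequalities between vectors are componentwise.

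*Assumption (A):* The functions $k(i,\cdot)$ and $p(i,j,\cdot)$ are continuously differentiable.

By a policy we always mean a deterministic stationary policy. Let $V_\pi$ be the $\alpha$-discounted cost of $\pi$, where $\alpha\in(0,1)$, and let $V^*$ be the optimal cost. We call $\pi$ $\epsilon$-optimal if $\|V_\pi-V^*\|\le\epsilon$. For $V\in\mathbb R^s$, define the action values

$$Q_V(i,a)=k(i,a)+\alpha\sum_{j\in S}p(i,j,a)V(j).\tag{1}$$

Under (A), an optimal policy $\pi^*$ exists, and $V^*$ is the unique solution of the Bellman equation [13]

$$V(i)=\min_{a\in A(i)}Q_V(i,a),\qquad i\in S.\tag{2}$$

*Assumption (B):* We are given constants $0<\mu\le L$ and a compact convex set $\mathcal V\subset\mathbb R^s$ containing $V^*$ such that, for all $V\in\mathcal V$, $i\in S$ and $a,y\in A(i)$,

$$\frac\mu2|a-y|^2\le Q_V(i,a)-Q_V(i,y)-\nabla Q_V(i,y)\cdot(a-y)\le\frac L2|a-y|^2.\tag{3}$$

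Put $\kappa=L/\mu$ and $\Delta=LD^2+\max_{V,V'\in\mathcal V}\|V-V'\|$.

If $p$ is affine in $a$, as in uniformized rate control of a queue, then (3) is a condition on $k$ alone, and any box containing $V^*$ can serve as $\mathcal V$. For nonlinear $p$, the set $\mathcal V$ can express structural knowledge, such as monotonicity and convexity of $V^*$ in the queue length. It need not contain the values of other policies or be preserved by value iteration.

A *query* at a policy $\pi$ returns $k(i,\pi(i))$, $p(i,\cdot,\pi(i))$ and their action gradients, for all $i\in S$. These data determine $V_\pi$ and its gradient with respect to $\pi$. We count queries and do not charge for computation between them.

A query whose action at $i$ is $y$ supplies the linearization $\ell^y_V(i,a)=Q_V(i,y)+\nabla Q_V(i,y)\cdot(a-y)$ for every $V$. To cover simulation as well, we allow $\ell^y_V(i,a)$ to be any function that is affine in $V$, affine in $a$, and satisfies

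$$\ell^y_V(i,a)+\frac\mu2|a-y|^2\le Q_V(i,a)\le\ell^y_V(i,a)+\frac L2|a-y|^2+\eta\tag{4}$$

on $\mathcal V\times A(i)$, for a known $\eta\ge0$. Exact queries have $\eta=0$.

The critic is an upper bound $W$ on $V^*$, and it need not lie in $\mathcal V$. Let $\mathcal V(W)=\{V\in\mathcal V:V\le W\}$. When this set is nonempty, define

$$f_W(i,a)=\max_{V\in\mathcal V(W)}Q_V(i,a),\qquad \hat f^y_W(i,a)=\max_{V\in\mathcal V(W)}\ell^y_V(i,a)+\frac\mu2|a-y|^2.$$

The function $\hat f^y_W(i,\cdot)$ is $\mu$-strongly convex and is known after the query. By (4),

$$\hat f^y_W(i,a)\le f_W(i,a)\le\hat f^y_W(i,a)+\frac L2|a-y|^2+\eta.\tag{5}$$

Since $V^*\in\mathcal V$ and $p\ge0$, we also have

$$Q_{V^*}\le f_W\le Q_W\qquad\text{whenever }W\ge V^*.\tag{6}$$

The actor takes a policy $z$, a critic $W$ and an integer $m\ge1$. It runs the following recursion at all states together; the argument $i$ is suppressed. Let $b_j=(j+1)/2$ and $B_j=b_1+\cdots+b_j=j(j+3)/4$, with $B_0=0$. Start from $x_0=z_0=z$. For $j=1,\ldots,m$, set

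$$\begin{aligned}
y_j&=(B_{j-1}x_{j-1}+b_jz_{j-1})/B_j,\\
\psi_j(a)&=\frac L2|a-z_0|^2+\sum_{r=1}^jb_r\hat f^{y_r}_W(a),\\
z_j&=\arg\min_{a\in A(i)}\psi_j(a),\\
x_j&=(B_{j-1}x_{j-1}+b_jz_j)/B_j.
\end{aligned}\tag{7}$$

The actions $y_j(i)$, $i\in S$, form a policy, so each step costs one query. The outputs are the policies $x_m,z_m$ and the vector $U=\psi_m(z_m)/B_m+m\eta$.

The algorithm starts from any policy $z^0$ and from $W_0(i)=\max_{V\in\mathcal V}V(i)$. Iteration $t\ge0$ runs (7) from $z=z^t$ and sets

$$\pi_{t+1}=x_m,\qquad z^{t+1}=z_m,\qquad W_{t+1}=U.\tag{8}$$

It remains to specify $m$ and the critic $W$.

*Case 1 ($\kappa>H$):* Take $m=\lceil2\sqrt{\kappa/H}\,\rceil$ and $W=W_t$.

*Case 2 ($\kappa\le H$):* Take $m=1$. The only query is at $y_1=z^t$, so $W$ can be chosen after the answer is seen. As a function of $W$, the output $U$ is

$$(\mathcal T_tW)(i)=\min_{a\in A(i)}\Big\{\hat f^{z^t(i)}_W(i,a)+\frac L2|a-z^t(i)|^2\Big\}+\eta.$$

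Choose $W$ to solve

$$\text{maximize }\sum_iW(i)\quad\text{subject to}\quad\mathcal V(W)\ne\emptyset,\quad W\le\mathcal T_tW.\tag{9}$$

In Case 2, the critic anticipates the step that the actor is about to take at every state. This is what removes the factor $H$ from the rate.

## III. Convergence Analysis

We first show that $m$ steps of (7) satisfy the same inequality as one exact proximal step. Let $\lambda=L/B_m$.

*Lemma 1:* At every state, $f_W(x_m)\le U$. Moreover, for every action $a$,

$$U+\frac{\lambda+\mu}2|a-z_m|^2\le f_W(a)+\frac\lambda2|a-z_0|^2+m\eta.\tag{10}$$

*Proof:* Write $f=f_W$, $\hat f_j=\hat f^{y_j}_W$ and $\psi_0(a)=L|a-z_0|^2/2$. We show by induction that $\psi_j(z_j)\ge B_j(f(x_j)-j\eta)$. This is trivial for $j=0$.

The function $\psi_{j-1}$ is $L$-strongly convex and is minimized at $z_{j-1}$. Together with the induction hypothesis and $f\ge\hat f_j$, this gives

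$$\psi_j(z_j)\ge B_{j-1}\hat f_j(x_{j-1})+b_j\hat f_j(z_j)+\frac L2|z_j-z_{j-1}|^2-(j-1)B_j\eta.$$

Now $z_j-z_{j-1}=(B_j/b_j)(x_j-y_j)$ and $b_j^2\le B_j$. By convexity of $\hat f_j$ and (5),

$$\psi_j(z_j)\ge B_j\Big(\hat f_j(x_j)+\frac L2|x_j-y_j|^2-(j-1)\eta\Big)\ge B_j(f(x_j)-j\eta).$$

The case $j=m$ is the first claim. Next, $\psi_m$ is $(L+\mu B_m)$-strongly convex, so

$$\psi_m(z_m)+\frac{L+\mu B_m}2|a-z_m|^2\le\psi_m(a)\le B_mf(a)+\frac L2|a-z_0|^2.$$

Dividing by $B_m$ and adding $m\eta$ gives (10). ■

*Lemma 2:* Problem (9) is a convex program with a unique solution $W$. This solution satisfies $W=\mathcal T_tW$ and $W\ge V^*$.

*Proof:* The domain $\{W:\mathcal V(W)\neq\emptyset\}$ is convex and is closed under increasing $W$. On it, $W\mapsto\max_{V\in\mathcal V(W)}\ell^y_V(i,a)$ is concave, because $\mathcal V$ is convex and $\ell^y_V$ is affine in $V$. This map is also nondecreasing and bounded above. Each component of $\mathcal T_t$ inherits the three properties, so (9) is convex.

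By (2), (5) and (6), $\mathcal T_tV^*\ge V^*$. Hence $V^*$ is feasible. Let $\bar W\ge V^*$ be the componentwise supremum of the feasible set. Every feasible $W$ satisfies $W\le\mathcal T_tW\le\mathcal T_t\bar W$, so $\bar W\le\mathcal T_t\bar W$. Thus $\bar W$ is feasible and is the unique solution. By monotonicity, $\mathcal T_t\bar W$ is feasible too, which forces $\mathcal T_t\bar W=\bar W$. ■

Let $P$ be the transition matrix of $\pi^*$, and define

$$e_t=W_t-V^*,\qquad\omega_t(i)=\tfrac12|z^t(i)-\pi^*(i)|^2.$$

*Lemma 3:* For all $t\ge0$, we have $e_t\ge0$ and $\|V_{\pi_{t+1}}-V^*\|\le H\|e_{t+1}\|$. Furthermore,

$$e_{t+1}+(\lambda+\mu)\omega_{t+1}\le\alpha P\tilde e_t+\lambda\omega_t+m\eta\mathbf 1,\tag{11}$$

where $\tilde e_t=e_t$ in Case 1 and $\tilde e_t=e_{t+1}$ in Case 2.

*Proof:* Clearly $e_0\ge0$. The critic in iteration $t$ is $W=V^*+\tilde e_t$, and $W\ge V^*$. This holds by induction in Case 1 and by Lemma 2 in Case 2. Lemma 1 and (6) then give

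$$V^*(i)\le Q_{V^*}(i,\pi_{t+1}(i))\le W_{t+1}(i).$$

In particular, $e_{t+1}\ge0$. For any policy $\pi$ with transition matrix $P_\pi$,

$$V_\pi-V^*=(I-\alpha P_\pi)^{-1}\big(Q_{V^*}(\cdot,\pi(\cdot))-V^*\big),$$

which yields the bound on $V_{\pi_{t+1}}-V^*$. Finally, put $a=\pi^*(i)$ in (10) and use $f_W(i,a)\le Q_W(i,a)=V^*(i)+\alpha(P\tilde e_t)(i)$. ■

*Theorem 1:* Under (A), (B) and (4), after $t\ge1$ iterations, which use $T=mt$ queries,

$$\|V_{\pi_t}-V^*\|\le3H^2\Delta\exp\Big(-\frac T{9\rho}\Big)+18H^2\rho\,\eta.\tag{12}$$

In particular, $O(\rho\log(2+H\Delta/\epsilon))$ exact queries yield an $\epsilon$-optimal policy.

*Proof:* In Case 1, $\rho=\sqrt{\kappa H}$ and $Hm\le3\rho$. Also $B_m\ge m^2/4\ge\kappa/H$, so $\lambda\le\mu H$. Put $\beta=1+1/(2H)$. Then $\beta\lambda\le\lambda+\mu$ and $\alpha\beta\le1-1/(2H)$. The matrix $G=(I-\alpha\beta P)^{-1}$ is therefore nonnegative, with row sums at most $2H$.

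Let $u_t=\beta G(\alpha Pe_t+\lambda\omega_t)\ge0$. Since $G=I+\alpha\beta GP$, inequality (11) gives

$$e_{t+1}+u_{t+1}=G(e_{t+1}+\beta\lambda\omega_{t+1})\le\beta^{-1}u_t+2Hm\eta\mathbf 1.$$

We have $\|u_0\|\le3H\Delta$ and $\beta^{-1}\le1-1/(3H)$. Consequently,

$$\|e_t\|\le3H\Delta e^{-t/(3H)}+6H^2m\eta\le3H\Delta e^{-T/(9\rho)}+18H\rho\eta.$$

In Case 2, $\rho=\kappa$, $m=1$ and $\lambda=L$. Let $G=(I-\alpha P)^{-1}\ge0$ and $u_t=(L+\mu)G\omega_t$. Move $\alpha Pe_{t+1}$ to the left of (11) and multiply by $G$ to obtain

$$e_{t+1}+u_{t+1}\le\frac\kappa{\kappa+1}u_t+H\eta\mathbf 1.$$

Since $\|u_0\|\le H\Delta$, this gives $\|e_t\|\le H\Delta e^{-T/(2\kappa)}+2\kappa H\eta$.

In both cases, (12) follows from Lemma 3. ■

Gradients can be replaced by simulations in which all states are perturbed together, as in [2].

*Corollary 1:* Let (A) and (B) hold, and let each $A(i)$ be a box with nonempty interior. Suppose that only a simulator is available, which returns independent samples of the cost and the next state at any $(i,a)$, with a known bound on the sampled costs. Then, at any prescribed confidence level, an $\epsilon$-optimal policy can be found by drawing finitely many transitions at every state under each of $O(N\rho\log(2+H\Delta/\epsilon))$ policies.

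*Proof:* Set $\eta=\epsilon/(36H^2\rho)$. Replace each query by simulations of the queried policy and of $N$ further policies. The $j$th of these moves the $j$th action coordinate by $\pm\delta$ in every state. For $\delta$ at most half the shortest side, the signs can be chosen to keep all actions feasible.

The empirical costs and transition frequencies give estimates of $Q_V$ that are affine in $V$. Fix $\nu>0$. By Hoeffding's inequality and boundedness of $\mathcal V$, enough fresh samples make all these estimates accurate to within $\nu$, uniformly on $\mathcal V$, at the required confidence.

By (3), each difference quotient is then within $L\delta/2+2\nu/\delta$ of the corresponding partial derivative. The estimated linearization has error at most $\nu+D\sqrt N(L\delta/2+2\nu/\delta)$. Choose $\delta$ and then $\nu$ to make this at most $\eta/2$. After subtracting $\eta/2$, the estimate satisfies (4), and Theorem 1 applies. ■

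*Remark:* The algorithm solves only convex problems between queries. If $p$ is affine, $\mathcal V$ is a box and queries are exact, the maximum defining $\hat f^y_W$ is attained at the largest element of $\mathcal V(W)$. Each $z_j$ is then a Euclidean projection onto $A(i)$.

## IV. Lower Bounds

In this section, the algorithm is given the whole transition law in advance. A query at $\pi$ may reveal the germ of each $k(i,\cdot)$ at $\pi(i)$, and hence all derivatives that exist there. We use only the following fact: two models give the same answer to a query if their costs agree near the queried actions. The algorithm may be randomized. If it makes $T$ queries, we treat its output as query number $T+1$.

The first construction hides a cheap path through many layers of states. The direction worth exploring in a layer becomes identifiable only after one of the few layers below it has been searched to the end. Each such search takes $n$ queries, while the benefit of the path decays only by a fraction of order $1/h$ per layer. The product $nh$ will be of order $\rho$.

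Let $\alpha\ge1/2$ and $\kappa=L/\mu\ge17$. Set

$$h=\min\Big\{H,\frac{\kappa-1}8\Big\},\qquad n=\Big\lfloor\sqrt{\frac{\kappa-1}{8h}}\Big\rfloor,\qquad\tau=\frac1{16nh}.$$

Then $h\ge2$ and $n\ge1$. Since $(\kappa-1)/8\ge\kappa/9$, we also have

$$8n^2h\le\kappa-1,\qquad nh\ge\rho/18.\tag{13}$$

Define $\phi_0=1$ and $\phi_r=\phi_{r-1}^2/2+1/(8h)$, so that $\phi_r\le1$. If $\phi_{r-1}^2\ge1/(2h)$, then $\phi_r\le3\phi_{r-1}^2/4$. Otherwise $\phi_r<1/(2h)$. By induction,

$$\phi_r\le\max\{(3/4)^{2^r-1},\,1/(2h)\}.$$

Let $d$ be the least integer with $(3/4)^{2^d-1}\le1/(2h)$. Then $\phi_d\le1/(2h)$ and $d=O(\log\log\kappa)$. The positive integers $J$ and $R$ below will be fixed later.

*States:* There is one absorbing state with zero cost. The other states are pairs $(l,u)$, with layer $l\in\{0,\ldots,J\}$ and word $u\in\{0,1,\ldots,R\}^d$. Let $\xi_1=\cdots=\xi_d=1$, and let $\xi_{d+1},\ldots,\xi_{J+d}$ be hidden, independent and uniform on $\{1,\ldots,R\}$. The *marked* state of layer $l$ is

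$$i_l=(l,(\xi_{l+1},\ldots,\xi_{l+d})).$$

The absorbing state and the states of layer 0 have the single action $0$. A state of layer 0 leads to the absorbing state, at cost 0 if it is marked and at cost 1 otherwise.

*Actions and transitions:* In layer $l\ge1$, an action is $a=\sigma_l(y^1,\ldots,y^n)$. Each $y^j=(y^j_{x,c})_{1\le x,c\le R}$ is a nonnegative array whose entries sum to at most one. Thus $N=nR^2$. The scale $\sigma_l>0$ is fixed in Lemma 4. Put

$$q_x=y^1_{x,1}\quad(1\le x\le R),\qquad q_0=1-\sum_{x=1}^Rq_x.$$

From $(l,u)$, the process moves to $(l-1,(x,u_1,\ldots,u_{d-1}))$ with probability $q_x$.

*Costs:* For each state $i$ of a layer $l\ge1$ and each $x\in\{1,\ldots,R\}$, let $c_1(i,x)=1$. Let $c_2(i,x),\ldots,c_n(i,x)$ be further hidden variables, independent and uniform on $\{1,\ldots,R\}$. Write $\zeta_j(i,x)=y^j_{x,c_j(i,x)}$ and $\zeta_{n+1}(i,x)=0$. The cost is

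$$k(i,a)=\frac\mu2|a|^2+\frac{L-\mu}8\,\sigma_l^2\sum_{x=1}^R\sum_{j=1}^n\big(\zeta_j(i,x)-\zeta_{j+1}(i,x)-\tau\big)_+^2,\tag{14}$$

with one exception in each layer: *the term $j=n$ is deleted for the pair $(i,x)=(i_l,\xi_l)$.*

The function $t\mapsto t_+^2$ is convex with a 2-Lipschitz derivative. The linear map from $y$ to the differences $\zeta_j-\zeta_{j+1}$ has norm at most 2. Since $p$ is affine, (3) holds for every $V$. Costs are nonnegative and the action $0$ is free in layers $l\ge1$, so $0\le V^*\le1$. Hence (A) and (B) hold with $\mathcal V=[0,1]^s$.

Say that $(l,u)$ has *type* $r$ if the longest common prefix of $u$ and the marked word of layer $l$ has length $d-r$. Only the marked state has type 0. From a state of type $r$, the letter $x=\xi_l$ leads to type $\max\{r-1,0\}$. Every other letter, including 0, leads to type $d$.

*Lemma 4:* The scales $\sigma_l$ can be chosen independently of the hidden variables so that $LD^2\le\kappa$ and the following holds. Every policy $\pi$ whose action at $i_J$ has $q_{\xi_J}<\tau$ satisfies

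$$V_\pi(i_J)-V^*(i_J)>\tfrac12\,16^{-J/h}.$$

*Proof:* We prove by induction on $l$ that the optimal value at a state of layer $l$ and type $r$ is a number $v_l(r)$ that does not depend on the hidden variables. We also prove that $g_l=v_l(d)-v_l(0)$ is positive and that

$$v_l(d)-v_l(r)\le\phi_rg_l,\qquad0\le r\le d.\tag{15}$$

For $l=0$, these statements hold with $g_0=1$.

Suppose they hold for $l-1$. Put $\gamma=\alpha g_{l-1}$ and choose $\sigma_l^2=\gamma/(\mu nh)$. At a state $i$ of layer $l$ and type $r$, with $q=q_{\xi_l}$,

$$Q_{V^*}(i,a)=\alpha v_{l-1}(d)-\big(\gamma\theta_rq-k(i,a)\big).\tag{16}$$

Here $\theta_0=1$, and for $r\ge1$ we have $\theta_r=(v_{l-1}(d)-v_{l-1}(r-1))/g_{l-1}\le\phi_{r-1}$.

Let $\Gamma_r=\max_a(\gamma\theta_rq-k(i,a))$. The action $0$ shows that $\Gamma_r\ge0$. A permutation of coordinates that preserves the action set turns $\xi_l$ and all the $c_j(i,x)$ into 1. Hence $\Gamma_r$ depends only on $l$ and $r$, and so does $v_l(r)=\alpha v_{l-1}(d)-\Gamma_r$.

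At the marked state, set $\zeta_1(i_l,\xi_l)=\cdots=\zeta_n(i_l,\xi_l)=1$ and all other coordinates to zero. Every remaining term of the double sum in (14) vanishes, so the cost is $\mu n\sigma_l^2/2=\gamma/(2h)$. Thus

$$\Gamma_0\ge\gamma\big(1-1/(2h)\big).\tag{17}$$

At an unmarked state, all $n$ terms with $x=\xi_l$ are present, and their arguments sum to $q-n\tau$. By the Cauchy–Schwarz inequality and (13),

$$k(i,a)\ge\frac{(L-\mu)\sigma_l^2}{8n}(q-n\tau)_+^2\ge\gamma(q-n\tau)_+^2.$$

It follows that, for $r\ge1$,

$$\Gamma_r\le\gamma\big(n\tau\phi_{r-1}+\phi_{r-1}^2/4\big)\le\gamma\phi_r/2.\tag{18}$$

In particular, $\Gamma_d\le\gamma/(4h)$. With (17), this gives

$$g_l=\Gamma_0-\Gamma_d\ge\gamma(1-1/h)\ge\gamma/2.$$

For $r\ge1$, we obtain $v_l(d)-v_l(r)=\Gamma_r-\Gamma_d\le\gamma\phi_r/2\le\phi_rg_l$. This completes the induction.

Since $\gamma\le1$, each action set has squared diameter at most $2n\sigma_l^2\le1/\mu$. We may therefore take $LD^2\le\kappa$.

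Since $\alpha\ge1-1/h$, we have $g_l\ge(1-1/h)^{2l}$. In layer $J$, this gives $\gamma\ge(1-1/h)^{2J}\ge16^{-J/h}$. If $q<\tau$ at $i_J$, then (16) and (17) yield

$$Q_{V^*}(i_J,a)-V^*(i_J)\ge\Gamma_0-\gamma\tau>\gamma/2.$$

The lemma follows because $V_\pi(i_J)\ge Q_{V^*}(i_J,\pi(i_J))$. ■

Fix an algorithm that makes $T$ queries. Let $t_{l,j}\in\{1,\ldots,T+1\}$ be the first query whose action at $i_l$ has $\zeta_j(i_l,\xi_l)\ge\tau$. Put $t_{l,j}=\infty$ if there is none.

*Lemma 5:* With probability at least $1-Jn(T+1)/(\tau R)$,

$$t_{l,1}\ge1+n\lfloor(l-1)/d\rfloor,\qquad1\le l\le J.\tag{19}$$

*Proof:* Condition on the internal randomness of the algorithm. We show that each of the following inequalities fails with probability at most $(T+1)/(\tau R)$:

$$t_{l,j}\ge1+t_{l,j-1}\qquad(1\le l\le J,\ 2\le j\le n),\tag{20}$$

$$t_{l,1}\ge1+\min_{l-d\le l'\le l}t_{l',n}\qquad(d<l\le J).\tag{21}$$

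For (20), fix all hidden variables except $c=c_j(i_l,\xi_l)$. Run the algorithm on an auxiliary model in which the terms $j-1$ and $j$ of the pair $(i_l,\xi_l)$ are absent from (14). This run does not depend on $c$. The two terms vanish near any action with $\zeta_{j-1}<\tau$ and $\zeta_j<\tau$.

If (20) fails, then $t=t_{l,j}$ is finite and $t\le t_{l,j-1}$. The true and auxiliary runs then receive the same answers before query $t$, so they make the same $t$th query. Hence $c$ is an index for which $y^j_{\xi_l,c}\ge\tau$ at $i_l$ in some query of the auxiliary run. Each query has at most $1/\tau$ such indices. Since $c$ is uniform on $R$ values, the bound follows.

For (21), fix all hidden variables except $\xi_l$. The state $i_l$ does not depend on $\xi_l$. The model depends on $\xi_l$ only through the positions of the deleted terms in layers $l-d,\ldots,l$. Take as auxiliary model the one with nothing deleted in these layers. The auxiliary run does not depend on $\xi_l$.

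The restored terms vanish near every query made before time $\min_{l-d\le l'\le l}t_{l',n}$. If (21) fails, the two runs therefore make the same query at time $t_{l,1}$. So $\xi_l$ is one of at most $(T+1)/\tau$ letters $x$ for which $q_x\ge\tau$ at $i_l$ in the auxiliary run. This gives the same bound.

There are at most $Jn$ inequalities in (20) and (21). Suppose all of them hold. Then $t_{l,n}\ge t_{l,1}+n-1$ for every $l$. If $l>d$ and $t_{l,1}$ is finite, the minimum in (21) cannot be attained at $l'=l$. Hence $t_{l,1}\ge t_{l',1}+n$ for some $l'$ with $l-d\le l'<l$. Since (19) is trivial for $l\le d$, induction completes the proof. ■

*Theorem 2:* There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\alpha\in[1/2,1)$, $\kappa=L/\mu\ge17$ and $0<\epsilon\le\epsilon_0$. There is a finite family of MDPs satisfying (A) and (B), with $\Delta\le1+\kappa$ and a common affine transition law, such that every randomized algorithm making fewer than

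$$c\,\frac{\min\{\kappa,\sqrt{\kappa H}\}}{\log\log\kappa}\,\log\frac1\epsilon\tag{22}$$

queries fails, on some member and with probability at least $3/4$, to return an $\epsilon$-optimal policy. The action sets are products of simplices, $N=(\kappa\log(1/\epsilon))^{O(1)}$ and $s=(\kappa\log(1/\epsilon))^{O(\log\log\kappa)}$.

*Proof:* Choose

$$J=\Big\lfloor h\log_{16}\frac1{2\epsilon}\Big\rfloor,\qquad T_0=n\Big\lfloor\frac{J-1}d\Big\rfloor,\qquad R=\Big\lceil\frac{4JnT_0}\tau\Big\rceil.$$

Since $d=O(h)$, a small enough $\epsilon_0$ ensures $J\ge2d$. Then $T_0\ge nJ/(2d)$. By (13), this is at least (22) for a suitable $c$.

Suppose $T<T_0$. By Lemma 5, with probability at least $3/4$ we have $t_{J,1}\ge T_0+1>T+1$. The output policy then has $q_{\xi_J}<\tau$ at $i_J$, and by Lemma 4 it is not $\epsilon$-optimal. Averaging over the hidden variables gives a fixed member with failure probability at least $3/4$. The size bounds follow from $N=nR^2$ and $s=1+(J+1)(R+1)^d$. ■

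*Remark:* If also $\epsilon\le1/(\kappa H)$, Theorem 1 solves every MDP satisfying (A), (B) and $\Delta\le1+\kappa$ with $O(\rho\log(1/\epsilon))$ queries. The two bounds then differ by a factor $O(\log\log\kappa)$. Up to logarithms, the complexity is $\sqrt\kappa$ for bounded $H$, grows as $\sqrt{\kappa H}$ until $H$ reaches $\kappa$, and stays at $\kappa$ thereafter. A simulation of a policy in these models can be generated from one query. Thus (22) also bounds the number of policies used by any simulation-based perturbation scheme.

We now ask whether the set $\mathcal V$ must be known. The next result shows that it is not enough for (3) to hold at the unknown vector $V^*$.

*Theorem 3:* There are absolute constants $\kappa_0,c_0>0$ with the following property. For every $\alpha\in[1/2,1)$ and $N\ge1$, there is a finite family of MDPs with $2N$ states, action sets $[-10,10]^N$, costs in $[0,1008]$ and a common transition law. Each member satisfies (A), and satisfies (3) for $V=V^*$ with $L/\mu\le\kappa_0$. Every randomized algorithm making $T\le e^{c_0N}/(8N)-1$ queries returns, on some member and with probability at least $3/4$, a policy with $\|V_\pi-V^*\|\ge4$.

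*Proof:* Let $A=[-10,10]^N$. In this proof, norms and gradients of actions refer to the inner product $N^{-1}\sum_ja_jb_j$. This rescaling does not change condition numbers.

The states are pairs $(j,\chi)$, with $1\le j\le N$ and $\chi=\pm1$. From every state, the action $a$ leads to $(j,\chi)$ with probability

$$\frac1{2N}\Big(1+\frac{\chi\sin a_j}{2\alpha}\Big).$$

Let $w$ be hidden and uniform on $\{-1,1\}^N$. With $M=20000$, define on $\mathbb R^N$

$$\Lambda(a)=\frac1N\sum_jw_j\sin a_j,\qquad F(a)=10|a|^2-\Lambda(a),\qquad\Phi_\theta(a)=\theta+M|a-10w|^2.$$

Let $E_\theta$ be the largest convex function below $\min\{F,\Phi_\theta\}$. Its Fenchel conjugate is the maximum of the conjugates of $F$ and $\Phi_\theta$. A finite convex function has a $2M$-Lipschitz gradient exactly when its conjugate is $1/(2M)$-strongly convex [14, Prop. 12.60]. Both $F$ and $\Phi_\theta$ have this property, and strong convexity is preserved by maxima. Hence $E_\theta$ has a $2M$-Lipschitz gradient.

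Let $m_0=\min_{a\in A}(F(a)+|a|^2/100)$, which lies in $[-1,0]$. The quantity $\min_{a\in A}(E_\theta(a)+|a|^2/100)$ is 1-Lipschitz in $\theta$. It is at least $-1$ for $\theta=-1$. It is at most $-5$ for $\theta=-6$, as the action $10w$ shows. Fix $\theta\in[-6,-1]$ at which it equals $m_0-4$.

Call $(j,\chi)$ *good* if $\chi=w_j$. Let $k_0(a)=7+10.01|a|^2$. The cost is $k_0-F+E_\theta$ at good states and $k_0$ at the others. Since $-6\le E_\theta\le F$ and $|\Lambda|\le1$, all costs lie in $[0,1008]$.

Define $V(j,\chi)=v-2\chi w_j$, where $(1-\alpha)v=5+m_0$. The discounted expectation of $V$ at the next state is $\alpha v-\Lambda(a)$. Therefore

$$Q_V(i,a)=7+\alpha v+\frac{|a|^2}{100}+\begin{cases}E_\theta(a),&i\text{ good},\\F(a),&\text{otherwise}.\end{cases}\tag{23}$$

The two minima over $A$ are $v-2$ and $v+2$. Thus $V$ solves (2), and $V=V^*$. By (23), condition (3) holds at $V^*$ with $\mu=1/50$ and $L=2M+1/50$.

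It remains to show that the good states are hard to detect. For $a\in A$, let $\ell_a$ be the tangent affine function of $F$ at $a$. Direct calculation gives

$$\ell_a(10w)=-\frac{10}N\sum_j(a_j^2+\cos a_j)+Z(a)\le-10+Z(a),$$

where

$$Z(a)=\frac1N\sum_jw_j\,(200a_j-\sin a_j+a_j\cos a_j).$$

Also $|\nabla F(a)|\le201$. If $Z(a)<3$, then

$$\min_{b\in\mathbb R^N}\big(\Phi_\theta(b)-\ell_a(b)\big)=\theta-\ell_a(10w)-\frac{|\nabla F(a)|^2}{4M}>-6+7-1=0.$$

This strict inequality persists for all $a'$ near $a$. For such $a'$, the affine function $\ell_{a'}$ lies below both $F$ and $\Phi_\theta$, so $E_\theta(a')=F(a')$. Hence every state has cost $k_0$ in a neighborhood of $a$.

For fixed $a\in A$, the coefficients of $w_j/N$ in $Z(a)$ are bounded by 2011. Hoeffding's inequality gives $\Pr(Z(a)\ge3)\le e^{-c_0N}$, with $c_0=10^{-6}$.

Now run the algorithm on the model with cost $k_0$ at every state. This run does not depend on $w$, and its queries and output contain at most $2N(T+1)$ actions. With probability at least $3/4$, all of them have $Z<3$. On that event the true run is identical. By (23), the output action $a$ at a good state $i$ then satisfies

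$$Q_{V^*}(i,a)-V^*(i)=F(a)+|a|^2/100-(m_0-4)\ge4.$$

Since $V_\pi(i)\ge Q_{V^*}(i,\pi(i))$, averaging over $w$ completes the proof. ■

## V. Conclusion

We studied gradient search over deterministic policies when the action values are smooth and strongly convex on a known set of value vectors. The worst-case number of policy queries is $\min\{\kappa,\sqrt{\kappa H}\}$, up to logarithmic factors. The number of states does not enter the upper bound, and the horizon can be confined to a logarithm. At long horizons, however, the square-root dependence on $\kappa$ is out of reach of every algorithm. Good conditioning of the optimal action values alone does not make the problem tractable.

These results have limits. Assumption (B) is stronger than the differentiability assumed in [2], and we do not claim it for the flow control example there. A gap of order $\log\log\kappa$ remains at high accuracy. Theorem 2 uses products of simplices, so the sharp rate for boxes is open. Finally, we have counted policies. The optimal numbers of single-state evaluations, simulated transitions and arithmetic operations are not determined here.
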